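# The Limits of Breaking the Communication-Privacy-Accuracy Tradeoff under Local $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unbiased estimation of a vector in $[-1,1]^d$ from a report that satisfies local $f$-differential privacy (DP) and has expected length at most $b$ bits. Jin et al. found that, in a central limit approximation, the variance of their ternary compressor depends on the privacy level but not on the communication cost. They left its optimality under $f$-DP open. We determine where this independence ends.

For $d=1$ with shared randomness, we find the exact optimum for every $f$ and $b$ under three cost conventions: prefix-free coding, entropy coding, and free silence. For $\mu$-Gaussian DP with $\mu\to0$, the same curves are sharp uniformly in $d$. In this limit, the accuracy of the Gaussian mechanism is reached if and only if $b$ is at least $1$, about $0.70$, or $2\Phi(-\sqrt{2\ln2})\approx0.239$, respectively. Without shared randomness, as $d\to\infty$ and then $\mu\to0$, the threshold is $\log_2d$ bits to first order, and we give the exact loss below it.

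Finally, for every $f$ and $d$, we express the optimal second moment of the estimator, up to absolute constants, through the quantiles of the privacy loss. This holds for all $b\ge2$, and for all $b>0$ given shared randomness and prefix-free or entropy coding.

## 1 Introduction

In federated data analytics, a server estimates the mean of vectors that stay on the users' devices. Each report must protect its sender, and it must be short. Either requirement raises the estimation error, and a basic question is whether the two penalties compound.

For pure local DP and fixed-length reports, they do not. Chen, Kairouz and Özgür [2] showed that, given shared randomness, the more demanding requirement sets the error up to a constant. Jin et al. [1] pursued the question under $f$-DP [3], with communication measured in expectation. Their ternary compressor keeps each coordinate with probability $r$ and reports a noisy sign for it. In a central limit approximation it is $\mu$-Gaussian DP ($\mu$-GDP). On the vertices of the cube it has the variance of the uncompressed Gaussian mechanism, provided that $\mu^2<4dr/(1-r)$. Its optimality under $f$-DP is listed as open in [1].

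This condition lets the expected number $rd$ of transmitted coordinates fall to about $\mu^2/4$, far below one at high privacy. The error bound of the approximation, however, is of order $(rd)^{-1/2}$ and says nothing there. We ask how short reports can be when the privacy guarantee holds exactly, and what is lost when they are shorter.

**Our contributions.** All results concern unbiased estimation with a budget on expected length.

- In the scalar case with shared randomness, we solve the problem exactly for every tradeoff function and budget (Theorem 1). One binary mechanism, *folded response*, is optimal under all three cost conventions.
- At high privacy, the scalar solution is sharp in every dimension (Theorems 2 and 3). For GDP with $\mu\to0$, we obtain the whole accuracy curve and the budget at which compression stops being free. We also obtain the curve without shared randomness as $d\to\infty$.
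- For every $f$ and $d$, we characterize the tradeoff up to absolute constants (Theorem 4). Budgets below two bits are covered when there is shared randomness, except for budgets below one bit with free silence. Under GDP with $b\le1$ and $\mu^2\ln(e/b)\le1$, the privacy and communication penalties multiply, up to a logarithm.

## 2 Related Work

Most work on this tradeoff concerns pure local DP. The order-optimal rate for fixed-length reports is due to [2]. Without a communication budget, exactly optimal unbiased mechanisms are known on the sphere [5] and, at high privacy, for scalars [6]. Exact optimality with fixed-length reports is studied in [7]. Nam, Tan and Lee [8] solve one-bit distribution estimation exactly, also under $(\epsilon,\delta)$-DP. Another line of work compresses a given randomizer [9, 10, 11, 12]. In particular, [12] simulates any randomizer with an expected-length guarantee, at the price of a constant factor in the privacy parameter. To our knowledge, these works give neither the optimum for a general $f$ nor the optimum below one expected bit.

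Several of our tools are borrowed. Coordinate sampling appears in [13, 2]. Suppressing uninformative likelihood ratios is the idea behind censoring sensors [14]. Decompositions of a centered law into two-point laws, and their extremal properties, are studied by Pinelis [15]. Information bounds for private estimation appear in [16, 17]. The need for logarithmically many bits without shared randomness is known for fixed-length reports [18, 19].

The new ingredient is a lower bound showing that one truncation and pairing of the privacy loss is optimal among all protocols. We then transfer this bound to every dimension.

## 3 Problem Setup and Preliminaries

### 3.1 Problem Setup

A user holds $x\in[-1,1]^d$. This is the setting of [1] with the coordinate bound scaled to one. The user and the server may share a random variable $W$, independent of $x$. The user sends a message $M$ from a countable set. The server sees $Y=(W,M)$, whose law is $P_x$, and outputs $\hat x(Y)$ with $\mathbb E_x\hat x=x$ for every $x$.

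We measure **accuracy** by
$$J=\frac{d^2}{\sup_x\mathbb E_x\|\hat x\|_2^2}.$$
The worst-case variance lies between $d^2/J-d$ and $d^2/J$. Averaging $N$ independent reports divides it by $N$. The $\mu$-GDP Gaussian mechanism has $J=\mu^2/(4+\mu^2/d)$, so $\mu^2/4$ is the benchmark at high privacy.

Given $W=w$, message $m$ has length $\lambda_w(m)$. The **budget** constraint is $\sup_x\mathbb E_x\lambda_W(M)\le b$. We consider three conventions.

- **(P) Prefix-free coding.** For each $w$, the messages form a prefix-free binary code. A code with one word may use the empty word.
- **(H) Entropy coding.** Lengths are real numbers with $\sum_m2^{-\lambda_w(m)}\le1$.
- **(S) Free silence.** Messages are distinct binary strings, and the empty string is allowed. As in [1], sending nothing costs nothing.

A code for (P) is also valid for (H) and (S). In each convention, for each $w$, at most one message has length below $1$, and at most $2^{\ell+1}$ have length at most $\ell$.

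If two distinct messages have weights $u,u'>0$, the least possible value of $u\lambda+u'\lambda'$ is $\kappa(u,u')$, where
$$\kappa_{\rm P}=u+u',\qquad \kappa_{\rm H}=u\log_2\frac{u+u'}{u}+u'\log_2\frac{u+u'}{u'},\qquad \kappa_{\rm S}=\min\{u,u'\}.$$

### 3.2 $f$-Differential Privacy

Let $T(P,Q)(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $Q$. A protocol is **$f$-DP** if $T(P_x,P_{x'})\ge f$ for all $x,x'$. It is **$\mu$-GDP** if this holds for $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$. Without loss of generality $f$ is symmetric [3], and we exclude $f(\alpha)=1-\alpha$.

Write $J^{\rm sh}_d(f,b)$ and $J^{\rm pr}_d(f,b)$ for the supremum of $J$ over $f$-DP protocols with budget $b$, with and without shared randomness.

The **contrast** of a pair $(P,Q)$ is the variable $\Delta=(dP-dQ)/(dP+dQ)$ under $(P+Q)/2$. Fix a pair $(P_f,Q_f)$ with tradeoff function $f$. Its contrast $\Delta_f$ has a symmetric law.

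**Lemma 1** (Blackwell [4]; see [3]). *The following are equivalent:*

1. *$T(P,Q)\ge f$;*
2. *$(P,Q)$ is a post-processing of $(P_f,Q_f)$;*
3. *$\mathbb E\psi(\Delta)\le\mathbb E\psi(\Delta_f)$ for every continuous convex $\psi$ on $[-1,1]$.*

Hence every convex divergence of such a pair is at most that of $(P_f,Q_f)$. Mixtures of such pairs again satisfy item 1, whether or not the mixture label is revealed.

Let $\tau:(0,1)\to[0,1]$ be the nonincreasing rearrangement of $|\Delta_f|$. Then
$$\varepsilon(s)=\ln\frac{1+\tau(s)}{1-\tau(s)}\in[0,\infty]$$
is the upper $s$-quantile of $|L|$, where $L=\ln(dP_f/dQ_f)$ under $P_f$ is the privacy loss.

## 4 The Exact Tradeoff in the Scalar Case

Let $z_{\max}$ be the length of $\{s:\tau(s)>0\}$, and put
$$D(z)=\int_0^z\tau(s)\,ds,\qquad V(z)=\int_0^z\tau(s)^2ds.$$
Let $F$ be the inverse of $D$ on $[0,z_{\max}]$. It is convex, with derivative $F'=1/(\tau\circ F)$ almost everywhere. For $z\le z_{\max}$ and $\nu=D(z)$, define
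$$C(z)=\int_0^{\nu/2}\kappa\big(F'(t),F'(\nu-t)\big)\,dt.\tag{1}$$
Thus $C(z)=z$ under (P), and $C(z)=F(D(z)/2)$ under (S). In all three cases $C$ is continuous and strictly increasing (Appendix B.1). Set
$$z_b=\max\{z\le z_{\max}:C(z)\le b\},\qquad \Psi_f(b)=V(z_b).$$

Our mechanism keeps the top fraction $z$ of the contrast distribution. It then pairs the largest retained values with the smallest ones. We state it for general $d$.

> **Algorithm 1: Folded Response**
>
> **Input:** $x\in[-1,1]^d$ and $0<z\le z_{\max}$. Let $\nu=D(z)$.
>
> **Shared randomness:** With probability $1-z$, the user is idle and $R=0$. The remaining mass $z$ is spread over $t\in(0,\nu/2)$ with density $F'(t)+F'(\nu-t)$. A sign $\xi$ and a coordinate $j$ are drawn uniformly. Let $a=1/F'(t)$ and $a'=1/F'(\nu-t)$.
>
> **Privatization:** Send $M=1$ with probability $\dfrac{a'(1+a\xi x_j)}{a+a'}$, and $M=0$ otherwise.
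>
> **Decoding:** Set $R=a\xi$ if $M=1$, and $R=-a'\xi$ if $M=0$. Output $\hat x=dRe_j/V(z)$.

**Theorem 1.** *In each convention, and for every $d$, Algorithm 1 is unbiased and $f$-DP, with accuracy $V(z)$ and expected length $C(z)$. For every $f$ and $b>0$,*
$$J^{\rm sh}_1(f,b)=\Psi_f(b).$$

In particular, compression is free in the scalar case if and only if $b\ge C(z_{\max})$.

**Example 1 (the ternary compressor).** With parameters $B>A>1$, the compressor of [1] outputs $\pm1$ with probabilities $(A\pm x)/(2B)$, and $0$ otherwise. Let $r=A/B$. Its tradeoff function has $\tau=1/A$ on $(0,r)$ and $\tau=0$ elsewhere, and its accuracy is $1/(AB)=V(1)$. It is therefore exactly optimal for its own tradeoff function. If the zeros are selected by shared randomness, it uses $r$ expected bits. This is the minimum under (P) and (H). Under (S), the minimum is $r/2$.

## 5 Sharp Constants in the Vector Case

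For $\gamma\ge1$, let $\rho_f(\gamma)=\mathbb E(e^L-\gamma)_+\in[0,\infty]$. This is small for $\gamma$ near one when the privacy loss is small.

**Theorem 2.** *Fix a convention, a tradeoff function $f$, and $\gamma\ge1$.*

*(a) For all $d\ge1$ and $b>0$,*
$$\Psi_f(b)\le J^{\rm sh}_d(f,b)\le\gamma\Psi_f(b)+\rho_f(\gamma).$$

*(b) For fixed $\beta>0$, all limit points of $J^{\rm pr}_d(f,\beta\log_2d)$ as $d\to\infty$ lie between $V(\min\{\beta,1\})$ and $\gamma V(\min\{\beta,1\})+\rho_f(\gamma)$.*

For GDP the bounds become explicit. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $y\ge0$, define $b(y)$ by the following table. The value $0.70$ is a numerical evaluation of the integral.

| Convention | $b(y)$ | Threshold $b(0)$ |
|---|---|---|
| (P) | $2\Phi(-y)$ | $1$ |
| (H) | $2\phi(y)\int_0^{1/2}\kappa_{\rm H}\big((y^2-2\ln s)^{-1/2},\,(y^2-2\ln(1-s))^{-1/2}\big)\,ds$ | $\approx0.70$ |
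| (S) | $2\Phi\big(-\sqrt{y^2+2\ln2}\big)$ | $\approx0.239$ |

Define the efficiency $\eta$ by
$$\eta\big(b(y)\big)=2\Phi(-y)+2y\phi(y),\qquad \eta(b)=1\ \text{ for }b\ge b(0).$$
Then $\eta(b)<1$ for every $b<b(0)$. We write $\eta_{\rm P}$ for the efficiency under (P).

**Theorem 3.** *In each convention, for fixed $b>0$ and $\beta>0$,*
$$\lim_{\mu\to0}\ \sup_{d\ge1}\left|\frac{J^{\rm sh}_d(G_\mu,b)}{\mu^2/4}-\eta(b)\right|=0,$$
$$\lim_{\mu\to0}\ \limsup_{d\to\infty}\left|\frac{J^{\rm pr}_d(G_\mu,\beta\log_2d)}{\mu^2/4}-\eta_{\rm P}(\beta)\right|=0.$$

**Remark 1 (the constant 0.239).** Silence can carry information. However, the posterior mean is centered, so silence carries at most half of the total variation distance. The cheapest way to carry the other half is to speak on the largest contrasts. For a standard normal $Z$, the top fraction $2\Phi(-\sqrt{2\ln2})$ of $|Z|$ contributes exactly half of $\mathbb E|Z|$.

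**Remark 2 (comparison to [1]).** Suppose that the $d$-dimensional ternary compressor is exactly $\mu$-GDP. Consider the inputs $\mathbf 1$ and $-\mathbf 1$. The all-ones output has probability at least $(r/2)^d$ under the first, and privacy loss $\ell\ge2d/A$.

Lemma 1 bounds the moment generating function of the loss at $t\ge0$ by $e^{t(t+1)\mu^2/2}$. Optimizing over $t$ gives $\ell\le\mu^2/2+\mu\sqrt{2d\ln(2/r)}$. Since the accuracy is $J=dr/A^2$,
$$\frac{J}{\mu^2/4}\le r\Big(\sqrt{2\ln(2/r)}+\frac{\mu}{2\sqrt d}\Big)^2 .$$
For fixed $\mu$ and bounded $rd$, this tends to zero as $d\to\infty$. It does not contradict the approximate guarantee of [1], which has an additive error. By contrast, folded response is exactly $\mu$-GDP. With shared randomness and $0.24$ bits under (S), its efficiency tends to one as $\mu\to0$, in every dimension.

## 6 The Tradeoff for Every $f$

We now drop the high-privacy restriction. Let
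$$v(\ell)=\min\{\ell^2,\ell,d\},\qquad K(q)=\int_0^qv(\varepsilon(s))\,ds.$$

**Theorem 4.** *Consider either of the following cases.*

*(a) $J^*=J^{\rm sh}_d(f,b)$ and $q=\min\{1,b\}$. Here $b>0$ under (P) or (H), and $b\ge1$ under (S).*

*(b) $J^*=J^{\rm pr}_d(f,b)$ and $q=\min\{1,b/\log_2(2d)\}$. Here $b\ge2$, in any convention.*

*Then, for every $f$ and $d$,*
$$\tfrac1{1200}\min\{b,K(q)\}\le J^*\le64\min\{b,K(q)\}.$$

Below, $\asymp$ denotes equality up to absolute constants.

**Example 2 ($(\epsilon,\delta)$-DP).** Here $\varepsilon(s)=\infty$ for $s<\delta$, and $\varepsilon(s)=\epsilon$ for $s>\delta$. For $b\ge1$,
$$J^{\rm sh}_d\asymp\min\big\{b,\ \delta d+\min\{\epsilon^2,\epsilon,d\}\big\}.$$
At $\delta=0$ this is the rate of [2], now for expected length.

**Example 3 (GDP).** Here $|L|$ has the law of $|\mu Z+\mu^2/2|$. Hence $\varepsilon(s)\le\mu^2/2+\mu\sqrt{2\ln(2/s)}$, and $\varepsilon(s)\ge\mu^2/2+\mu\Phi^{-1}(1-s)$ for $s\le1/4$. Since $v(a\ell)\le a^2v(\ell)$ for $a\ge1$, we get $K(q)\asymp q\,v(\mu^2+\mu\sqrt{\ln(e/q)})$. Under (P) or (H), therefore,
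$$J^{\rm sh}_d(G_\mu,b)\asymp\begin{cases}\min\{b,\mu^2,d\},& b\ge1,\\[2pt] b\cdot\min\{1,\mu^2\ln(e/b)\},& b\le1.\end{cases}$$

**Discussion.** The budget enters Theorem 4 twice. It caps the information in a report, and it caps the fraction $q$ of the privacy loss distribution that can be used. Once $q=1$, only the stricter of the two requirements matters. For $q<1$, GDP compensates for rarer reports only through the factor $\ln(e/q)$.

Moreover, once $b\ge\max\{2,\log_2(2d)\}$, shared randomness improves accuracy by at most a constant factor. The compressor of [1] pays $\log_2d$ bits for each transmitted coordinate. Up to constants, this price has to be paid only once per report.

**Remark 3 (the Euclidean ball).** By [20], there is a $d\times2d$ matrix with orthonormal rows that maps a cube of side $O(1/\sqrt d)$ onto a superset of the unit ball. The ball also contains $[-1,1]^d/\sqrt d$. In the cases of Theorem 4, the optimal worst-case second moment on the ball is therefore of order $d/\min\{b,K(q)\}$.

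## 7 Limitation

For $d>1$, our constants are sharp only at high privacy and only on the cube. Theorem 4 does not cover (S) with $b<1$, or $b<2$ without shared randomness. We do not treat biased estimators or interaction.

Privacy is imposed on the joint view $(W,M)$, just as the server in [1] sees which coordinates were dropped. Our impossibility results also hold if $f$-DP is required for each value of $W$. Our constructions with shared randomness need not meet that stronger requirement.

## 8 Conclusion

Under exact local $f$-DP, unbiased accuracy is independent of communication only above a threshold. With shared randomness, we computed the threshold and the loss below it exactly for scalars, and in every dimension for GDP at high privacy. The exact constants for vectors at moderate privacy remain open.

# Supplementary Material

## A Bounds for a Generic Protocol

Run an $f$-DP protocol on an input $X$ that is uniform on $\{\pm1\}^d$. Let $\bar P$ be the law of $Y$, and let $g_x=dP_x/d\bar P\le2^d$ for each vertex $x$. Write $\operatorname{avg}_x$ for the average over vertices, and set
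$$U=\mathbb E[X\mid Y]=\operatorname{avg}_x\,x\,g_x(Y).$$
We have $\mathbb E[U\mid W]=0$. By mixing, $T(P_x,\bar P)\ge f$. If $d=1$, then $U$ is the contrast of $(P_1,P_{-1})$.

**Lemma 2.** *Let $\Delta$ be the contrast of a pair with $T(P,Q)\ge f$. For any weight $0\le\omega\le1$ on the outputs,*
$$\mathbb E[\omega|\Delta|]\le D(\mathbb E\omega),\qquad \mathbb E[\omega\Delta^2]\le V(\mathbb E\omega).$$

*Proof.* Assume $0<\mathbb E\omega<1$, as the other cases are immediate. For $p\in\{1,2\}$, take $a=\tau(\mathbb E\omega)^p$. Then $\omega|\Delta|^p\le a\omega+(|\Delta|^p-a)_+$, and the last term is convex in $\Delta$. By Lemma 1, the expectation is at most $a\,\mathbb E\omega+\int_0^1(\tau^p-a)_+=\int_0^{\mathbb E\omega}\tau^p$. ∎

**Lemma 3.** *We have $J\le\mathbb E\|U\|^2$. If there is no shared randomness and at most $n<d$ messages lie outside an event $\mathcal E$, then*
$$J\le\Big(\frac d{d-n}\Big)^2\,\mathbb E[\|U\|^2;\mathcal E].$$

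*Proof.* For an orthogonal projection $\Pi$, unbiasedness gives
$$\operatorname{tr}\Pi=\mathbb E\langle\hat x,\Pi X\rangle=\mathbb E\langle\hat x,\Pi U\rangle\le\big(\mathbb E\|\hat x\|^2\;\mathbb E\|\Pi U\|^2\big)^{1/2}.$$
For the first claim, take $\Pi=I$. For the second, project onto the orthogonal complement of the at most $n$ values that $U$ takes outside $\mathcal E$. ∎

The **antipodal protocol** is the following scalar protocol. Its shared randomness is $(W,X')$, where $X'$ is a uniform vertex. On input $\sigma\in\{\pm1\}$, it runs the original protocol on $\sigma X'$. On these two inputs it is $f$-DP and has budget $b$. Let $\Delta$ be its contrast. Under uniform $\sigma$, the law of $Y$ is again $\bar P$.

**Lemma 4.** *For every event $\mathcal E$ determined by $Y$ and every $\gamma\ge1$,*
$$\mathbb E[\|U\|^2;\mathcal E]\le\gamma\,\mathbb E[\Delta^2;\mathcal E]+\rho_f(\gamma).$$

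*Proof.* Put $h_x=(g_x+g_{-x})/2$ and $\Delta_x=(g_x-g_{-x})/(g_x+g_{-x})$, with $0/0=0$. Then $U=\operatorname{avg}_x\,x\,h_x\Delta_x$. The coordinate functions are orthonormal, so Bessel's inequality and $|\Delta_x|\le1$ give
$$\|U\|^2\le\operatorname{avg}_x h_x^2\Delta_x^2\le\gamma\operatorname{avg}_x h_x\Delta_x^2+\operatorname{avg}_x h_x(h_x-\gamma)_+ .$$
The function $h_x(y)$ is the density of $(X',Y)$ in the antipodal protocol. So the first term integrates over $\mathcal E$ to $\gamma\,\mathbb E[\Delta^2;\mathcal E]$.

The function $\Gamma(g)=g(g-\gamma)_+$ is convex, so the second term is at most $\operatorname{avg}_x\Gamma(g_x)$. Finally, $\int\Gamma(g_x)\,d\bar P$ is at most the $\Gamma$-divergence of $(P_f,Q_f)$, which equals $\rho_f(\gamma)$. ∎

**Lemma 5.** *With entropy in bits, $\mathbb E\|U\|^2\le(2\ln2)\,H(M\mid W)$. For every event $\mathcal E$ determined by $Y$,*
$$\mathbb E[\|U\|^2;\mathcal E]\le4K(\bar P(\mathcal E)).$$

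*Proof.* Let $\chi(g)=g\ln g-g+1$. The relative entropy of the posterior of $X$ with respect to the uniform law is $\operatorname{avg}_x\chi(g_x)$. The Donsker–Varadhan inequality and $\cosh t\le e^{t^2/2}$ give
$$\|U\|^2=\mathbb E[\langle U,X\rangle\mid Y]\le\operatorname{avg}_x\chi(g_x)+\|U\|^2/2.$$
Thus $\|U\|^2\le2\operatorname{avg}_x\chi(g_x)$. The expectation of the right side is twice the mutual information $I(X;M\mid W)$ in nats. This proves the first claim.

Let $\tilde\chi$ equal $\chi$ on $[0,e^d]$ and continue linearly with slope $d$. It is convex, and $\tilde\chi(g_x)=\chi(g_x)$ since $g_x\le2^d$. We claim that
$$\tilde\chi(g)\le(1+g)\,v(|\ln g|).$$
For $|\ell|\le1$, we have $\chi(e^\ell)=\sum_{n\ge2}(n-1)\ell^n/n!\le\ell^2$. For $g<1/e$, we have $\chi(g)\le1$. For $g>e$, the derivative of $\tilde\chi$ on $[1,g]$ is at most $\min\{\ln g,d\}$. The claim follows.

Let $p=\bar P(\mathcal E)>0$ and $a=v(\varepsilon(p))$, with $a=0$ if $p=1$. The function $\Gamma(g)=(\tilde\chi(g)-a(1+g))_+$ is convex and is at most $(1+g)(v(|\ln g|)-a)_+$. Comparison with $(P_f,Q_f)$ gives
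$$\int\Gamma(g_x)\,d\bar P\le2\int_0^1\big(v(\varepsilon(s))-a\big)_+ds=2K(p)-2ap.$$
Also $\operatorname{avg}_x\int_{\mathcal E}a(1+g_x)\,d\bar P=2ap$. Adding the two bounds gives $\operatorname{avg}_x\int_{\mathcal E}\chi(g_x)\,d\bar P\le2K(p)$, which proves the second claim. ∎

We also use the following **block scheme**. Fix $z\le1$ and functions $k(s)\in\{1,\dots,d\}$ and $\theta(s)\in[0,1]$ such that
$$k(s)\ln\frac{1+\theta(s)}{1-\theta(s)}\le\varepsilon(s),\qquad J_0:=\int_0^zk\theta^2\,ds>0.$$
Draw $s\in(0,1)$ and a coordinate $j$ uniformly. If $s\ge z$, report nothing. Otherwise, for the $k(s)$ cyclically consecutive coordinates $i$ starting at $j$, report independent signs $\sigma_i$ with means $\theta(s)x_i$. Set $\hat x_i=d\,\theta(s)\sigma_i/J_0$ on these coordinates, and $\hat x_i=0$ elsewhere.

**Lemma 6.** *The block scheme is unbiased and $f$-DP, even if $(s,j)$ is revealed. Its accuracy is $J_0$.*

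*Proof.* Given $s<z$, each coordinate is selected with probability $k(s)/d$. Hence $\mathbb E_x\hat x=x$ and $\mathbb E_x\|\hat x\|^2=d^2/J_0$.

Given $(s,j)$, the report is $\varepsilon(s)$-DP. The contrast of any two inputs therefore has conditional mean zero and magnitude at most $\tau(s)$. For convex $\psi$, its conditional $\psi$-moment is at most $\frac12[\psi(\tau(s))+\psi(-\tau(s))]$. Integrate over $s$ and apply Lemma 1. ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

**Regularity of $C$.** For $u\le u'\le u''$, each convention satisfies
$$0<\kappa(u,u')\le u+u',\qquad 0\le\kappa(u,u'')-\kappa(u,u')\le u''-u'.$$
Increasing $z$ in (1) enlarges both the interval and the second argument of $\kappa$. The two inequalities show that $C$ increases strictly. They also show that it increases by no more than it does under (P), where $C(z)=z$. So $C$ is continuous.

**Achievability.** Run Algorithm 1 on $x=0$. The outcomes $(t,M=1)$ and $(t,M=0)$ have densities $F'(t)$ and $F'(\nu-t)$. Substitute $s=F(t)$ in the first case and $s=F(\nu-t)$ in the second. This shows that $|R|$ has the law of $\tau(s)\mathbf 1\{s<z\}$ for uniform $s$. Moreover, $R$ is symmetric and independent of $j$, and
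$$dP_x/dP_0=1+Rx_j.$$
Hence $\mathbb E_x\hat x=x$ and $\mathbb E_x\|\hat x\|^2=d^2/V(z)$.

For each $t$, choose lengths attaining $\kappa(F'(t),F'(\nu-t))$. They do not depend on $\xi$, while $R$ is odd in $\xi$. So the expected length is $C(z)$ for every $x$.

For two vertices $x,x'$, the contrast is $R(x_j-x'_j)/2$. It is symmetric, and its magnitude is stochastically at most $|\Delta_f|$. Item 3 of Lemma 1 therefore holds. Since $P_x$ is affine in $x$, all other pairs are mixtures of vertex pairs.

**Converse.** We prove that every scalar protocol that is $f$-DP and has budget $b$ on the inputs $\pm1$ satisfies
$$\mathbb EU^2\le\Psi_f(b).\tag{2}$$
With Lemma 3, this completes the proof.

Let $\nu=\mathbb E|U|\le D(1)$. We may assume $\nu>0$. Put $z=F(\nu)$. We show that $\mathbb EU^2\le V(z)$ and $C(z)\le b$, which together give (2).

*Step 1: the second moment.* Let $a$ be the left limit of $\tau$ at $z$. We have $U^2\le a|U|+|U|(|U|-a)_+$, and the last term is convex in $U$. By Lemma 1,
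$$\mathbb EU^2\le aD(z)+\int_0^z\tau(\tau-a)\,ds=V(z).$$

*Step 2: splitting into pairs.* Given $W=w$, let $p_m$ be the probability of message $m$, and let $U_m$ be its posterior mean. Since $\sum_mp_mU_m=0$, the positive and negative parts of this sum have the same size $h_w$. On triples $(w,m,m')$ with $U_m>0>U_{m'}$, define the measure
$$\pi(dw,m,m')=P_W(dw)\,\frac{p_mU_m\cdot p_{m'}|U_{m'}|}{h_w}.$$
Its total mass is $\nu/2$. For every function $\varphi\ge0$ of the output,
$$\mathbb E[\varphi(Y);U\ne0]=\int\Big(\frac{\varphi(w,m)}{|U_m|}+\frac{\varphi(w,m')}{|U_{m'}|}\Big)d\pi.\tag{3}$$
Call $1/|U_m|$ and $1/|U_{m'}|$ the *sizes* of the two ends of a triple, and order them as $u\le u'$. Taking $\varphi$ to be the length in (3) gives
$$b\ge\int\kappa(u,u')\,d\pi.\tag{4}$$

Now select, measurably, zero, one or both ends of each triple. By (3), the selection defines a weight $0\le\omega\le1$ on the outputs. Here $\mathbb E\omega$ is the $\pi$-integral of the selected sizes, and $\mathbb E[\omega|U|]$ is the $\pi$-integral of the number of selected ends. Lemma 2 gives
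$$\mathbb E\omega\ge F\big(\mathbb E[\omega|U|]\big).\tag{5}$$

*Step 3: an elementary family of costs.* For $0<\theta\le1/2$, let
$$\kappa_\theta(u,u')=\min\{u,u',\theta(u+u')\}.$$
Let $\mathcal B$ be the set of triples with $u\le\theta(u+u')$, and let $t_0=\pi(\mathcal B)\le\nu/2$.

First select only the smaller end of each triple in $\mathcal B$. Then select, in addition, both ends of every other triple. In these two cases (5) gives
$$I_1:=\int_{\mathcal B}u\,d\pi\ge F(t_0),\qquad I_2:=I_1+\int_{\mathcal B^c}(u+u')\,d\pi\ge F(\nu-t_0).$$
Consequently,
$$\begin{aligned}
\int\kappa_\theta\,d\pi&=(1-\theta)I_1+\theta I_2\\
&\ge(1-\theta)F(t_0)+\theta F(\nu-t_0)\\
&=\int_0^{t_0}F'(t)\,dt+\theta\int_{t_0}^{\nu/2}\big(F'(t)+F'(\nu-t)\big)dt\\
&\ge\int_0^{\nu/2}\kappa_\theta\big(F'(t),F'(\nu-t)\big)dt .
\end{aligned}\tag{6}$$

*Step 4: the three conventions.* We have
$$\kappa_{\rm S}=\kappa_{1/2},\qquad \kappa_{\rm P}=\lim_{\theta\downarrow0}\frac{\kappa_\theta}\theta,\qquad \kappa_{\rm H}=\frac1{\ln2}\int_0^{1/2}\frac{\kappa_\theta\,d\theta}{\theta(1-\theta)}.$$
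The limit is monotone. The last identity follows by homogeneity from
$$\int_0^{1/2}\frac{\min\{p,\theta\}}{\theta(1-\theta)}\,d\theta=-p\ln p-(1-p)\ln(1-p),\qquad 0<p\le\tfrac12 .$$
So (6) holds with $\kappa$ in place of $\kappa_\theta$ in each convention. By (4), $b\ge C(z)$. ∎

### B.2 Proof of Theorem 2

**(a)** Algorithm 1 gives the lower bound. For the upper bound, apply Lemmas 3 and 4 with $\mathcal E$ the whole space. Then apply (2) to the antipodal protocol.

**(b)** Let $\ell=\log_2d-\sqrt{\log_2d}$, and let $\mathcal E$ be the event that the message is longer than $\ell$. At most $2^{\ell+1}=o(d)$ messages lie outside $\mathcal E$. Markov's inequality gives $\bar P(\mathcal E)\le\beta+o(1)$. By Lemmas 3, 4 and 2,
$$J\le(1+o(1))\big[\gamma V(\bar P(\mathcal E))+\rho_f(\gamma)\big].$$
This proves the upper bound.

For the lower bound, fix $z<\min\{\beta,1\}$ and a large integer $n$. Use the block scheme with $k=1$ and $\theta(s)=\lfloor n\tau(s)\rfloor/n$, drawing $(s,j)$ privately. Send a flag indicating whether $s<z$. If it is, also send $j$, $n\theta(s)$ and the sign.

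This code is prefix-free, with expected length $z\log_2d+O(\log n)$. It meets the budget for large $d$. Its accuracy is $\int_0^z\theta^2$. Let $n\to\infty$ and $z\uparrow\min\{\beta,1\}$. ∎

### B.3 Proof of Theorem 3

For $f=G_\mu$, we have $L\sim\mathcal N(\mu^2/2,\mu^2)$. With $\gamma=e^{\sqrt\mu}$,
$$\rho_f(\gamma)\le\mathbb E[e^L;L>\sqrt\mu]=e^{\mu^2}\Phi\big(3\mu/2-\mu^{-1/2}\big)=o(\mu^2).$$
By Theorem 2, it remains to find the limits of $4\Psi_f(b)/\mu^2$ and $4V(z)/\mu^2$.

Let $\zeta(s)=\Phi^{-1}(1-s/2)$ be the upper $s$-quantile of $|Z|$. Then $|\varepsilon(s)-\mu\zeta(s)|\le\mu^2/2$ and $\tau=\tanh(\varepsilon/2)$. Hence $2\tau/\mu\to\zeta$ locally uniformly on $(0,1)$, dominated by $\zeta+1$ for $\mu\le2$. It follows that
$$4V(z)/\mu^2\to\int_0^z\zeta^2\quad\text{uniformly in }z.$$

The cost $C(z)$ is unchanged when $\tau$ is multiplied by a constant, so we may compute it from $2\tau/\mu$. Let $D_0,F_0,C_0$ be defined from $\zeta$. Substitute $t=\nu s$ in (1). The integrand converges pointwise on $(0,1/2)$. It is bounded by $\nu[F'(\nu s)+F'(\nu(1-s))]$, which also converges pointwise. This bound has integral $z$ for every $\mu$ and in the limit. Generalized dominated convergence gives $C(z)\to C_0(z)$.

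Each $C$ is increasing, and $C_0$ is continuous and strictly increasing. Therefore $z_b\to\max\{z\le1:C_0(z)\le b\}$.

Finally, write $z=2\Phi(-y)$. Then
$$D_0(z)=2\phi(y),\qquad \int_0^z\zeta^2=2\Phi(-y)+2y\phi(y),\qquad F_0'\big(2\phi(y)s\big)=(y^2-2\ln s)^{-1/2}.$$
Substitution in (1) gives $C_0(z)=b(y)$, as listed in the table. This proves the first limit. The second follows because $\eta_{\rm P}(\beta)=\int_0^{\min\{\beta,1\}}\zeta^2$. ∎

### B.4 Proof of Theorem 4

The function $K$ is concave with $K(0)=0$. Hence $K(\min\{1,aq\})\le aK(q)$ for $a\ge1$.

**The bound by $b$.** Under (P) and (H), Kraft's inequality gives $H(M\mid W)\le b$. Under (S), we have $\sum_m2^{-2\lambda_w(m)-1}\le1$, so $H(M\mid W)\le2b+1\le3b$. Lemmas 3 and 5 give $J\le5b$.

**The bound by $K(q)$ in case (a).** Given $W=w$, let $m_0$ be the message of length below one, and let $p_0$ be its probability. Put $p_0=0$ if there is no such message. Then $\mathbb E(1-p_0)\le b$.

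Let $\mathcal E$ be the event that $M\ne m_0$ or $p_0<1/2$. Its conditional probability is at most $2(1-p_0)$, so $\bar P(\mathcal E)\le2b$. When $p_0\ge1/2$, the identity $\sum_mp_mU_m=0$ and the Cauchy–Schwarz inequality give
$$p_0\|U_{m_0}\|^2\le\frac{1-p_0}{p_0}\sum_{m\ne m_0}p_m\|U_m\|^2\le\sum_{m\ne m_0}p_m\|U_m\|^2.$$
By Lemmas 3 and 5,
$$J\le2\,\mathbb E[\|U\|^2;\mathcal E]\le8K(\bar P(\mathcal E))\le16K(q).$$

**The bound by $K(q)$ in case (b).** If $d<16$, then $q\ge2/5$, and $J\le4K(1)\le10K(q)$.

Otherwise, let $\mathcal E$ be the event that the length exceeds $\frac12\log_2d$. At most $2\sqrt d\le d/2$ messages lie outside it. Markov's inequality gives $\bar P(\mathcal E)\le\min\{1,4q\}$. Lemmas 3 and 5 give $J\le16K(\bar P(\mathcal E))\le64K(q)$.

**Achievability.** Let $z$ be the largest number with $z\le q/24$ and $K(z)\le b/20$. By concavity,
$$K(z)\ge\tfrac1{24}\min\{b,K(q)\}.$$
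Use the block scheme with
$$k(s)=\max\{1,\lfloor\min\{\varepsilon(s),d\}\rfloor\},\qquad \theta(s)=\tfrac25\min\{1,\varepsilon(s)\}.$$
Its privacy condition holds because $\tanh(\ell/2)\ge2\ell/5$ on $[0,1]$. We have $k\theta^2\ge\frac2{25}v(\varepsilon)$ and $k\le1+v(\varepsilon)$. Therefore
$$J_0\ge\tfrac2{25}K(z),\qquad \bar k:=\int_0^zk\,ds\le z+K(z).$$

In case (a), let $(s,j)$ be shared. The expected length is $\bar k\le b$, and the claimed bound follows.

In case (b), draw $(s,j)$ privately. Let $\theta_0=\frac12\sqrt{J_0/\bar k}$ and $n(s)=\lfloor\theta(s)/\theta_0\rfloor$, and replace $\theta(s)$ by $n(s)\theta_0$. This preserves the privacy condition. By the triangle inequality in $L^2(k\,ds)$, the new accuracy is at least
$$\big(\sqrt{J_0}-\theta_0\sqrt{\bar k}\big)^2=\frac{J_0}4\ge\frac{\min\{b,K(q)\}}{1200}.$$
By Cauchy–Schwarz, $\int_0^zn\,ds\le\sqrt{\bar kJ_0}/\theta_0=2\bar k$.

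Send a flag indicating whether $s<z$. If it is, send $j$ in binary, then $k(s)$ and $n(s)+1$ in unary, and then the $k(s)$ signs. This code is prefix-free and determines $\hat x$. Its expected length is at most
$$1+z\log_2(2d)+5\bar k\le1+6z\log_2(2d)+5K(z)\le1+\frac b4+\frac b4\le b,$$
where the last step uses $b\ge2$. ∎
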